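# Step Bounds Alone Can Make Successive Linear Programming Superlinearly Convergent at Regular Non-Vertex Solutions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Successive linear programming (SLP) is known to converge quadratically at regular vertex solutions. At other solutions, fast convergence is normally obtained by adding steps from a quadratic model. We show that it can also be obtained by choosing the step bounds.

Consider a local solution with $r\ge1$ degrees of freedom which satisfies linear independence, strict complementarity and second order sufficiency. Assume Lipschitz second derivatives and penalty weights larger than the multipliers. We construct a problem-dependent scaling of the variables and a rule for the single step bound. Started nearby, and after $r+1$ opening steps with individual bounds, SLP then converges $N$-step quadratically, where $N\le4r$. This rule uses second derivatives; a version evaluating only first derivatives converges $N$-step superlinearly.

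Every step is an extreme solution of the usual linear subproblem and passes the ratio test with any prescribed threshold below $1/2$. When active constraints are nonlinear, this test is made with the Lagrangian. The result fails in general without scaling, and for thresholds above $1/2$.

## KEY WORDS

Successive linear programming, step bounds, non-vertex solution, superlinear convergence, exact penalty function, sign descent

## §1 Introduction

We consider the problem

$$
\begin{aligned}
\min\ & F(x)=f(x_1)+q_0^Tx_2\\
\text{s.t. }& G_i(x)=g_i(x_1)+q_i^Tx_2=0,\quad i\in E_1,\\
& G_i(x)=g_i(x_1)+q_i^Tx_2\le0,\quad i\in E_2,\\
& x=(x_1,x_2)\in\Omega',
\end{aligned}\tag{1.1}
$$

where $\Omega'$ is defined by linear inequalities. The components of $x_1$ are the nonlinear variables. Let

$$P(x)=F(x)+\sum_{i\in E_1}\omega_i|G_i(x)|+\sum_{i\in E_2}\omega_i\max(0,G_i(x)),$$

and let $R(x,d)$ be the model of $P(x+d)$ obtained by linearizing $F$ and the $G_i$ at $x$. An SLP step solves the linear program

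$$
\begin{aligned}
\min\ &R(x,d)\\
\text{s.t. }&|d_j|\le b_j\ \text{ for each nonlinear variable } j,\\
&|d_j|\le M\ \text{ for each linear variable } j,\qquad x+d\in\Omega',
\end{aligned}\tag{1.2}
$$

where $M>0$ is fixed. The step is judged by the ratio

$$\sigma=\frac{P(x)-P(x+d)}{\Delta R},\qquad \Delta R=P(x)-R(x,d).$$

The method goes back to Griffith and Stewart [1], and the code of [2] adjusts the $b_j$ individually. Zhang [3] takes a single bound $b_j=\alpha$, updates it according to $\sigma$, and proves that a stationary limit point exists when the level set is bounded; see also [4].

Fast convergence is known under a first order growth condition, which for regular problems means that the solution is a vertex [5], [6]. At a non-vertex solution the step bounds remain active, and the rates known to us are linear; see [7], [8] for related methods. Fletcher and Sainz de la Maza [9], and later Byrd, Gould, Nocedal and Waltz [10], therefore use the linear program to identify the active constraints and compute a further step from a quadratic model.

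This leaves a basic question: can the linear programming steps themselves converge superlinearly at a non-vertex solution? With a single bound there is good reason for doubt. Locally the bound controls only the length of the step, and the linear program picks the direction from a finite list.

We answer the question affirmatively at every regular solution, as defined in §2, provided the variables may be scaled. Let $r$ be the number of degrees of freedom. After $r+1$ opening steps with individual bounds, there are two possibilities.

- Individual bounds give Q-quadratic convergence (Theorem 5.3). This is the easier result.
- A single bound on suitably scaled variables gives $N$-step quadratic convergence with $N\le4r$ (Theorem 5.2). Using only the reduced costs of the subproblems to update its curvature estimate, the rule still gives $N$-step superlinear convergence.

Up to the factor four, the $N$-step quadratic rate is that of restarted conjugate gradients [11]. All steps pass the ratio test with a prescribed threshold $\rho<1/2$. If the active constraints are linear, this is Zhang's own ratio. Otherwise we use its Lagrangian form, because $P$ may reject good steps through the Maratos effect [12], [13].

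For the Euclidean gradient method, acceleration by step lengths is an old idea. The reciprocal eigenvalues give finite termination on a quadratic, and [14], [15] estimate such step lengths from past gradients. We borrow the plan of repeating a terminating cycle. The Euclidean argument, however, rests on a basis of eigenvectors. For a box, the analogues of eigenvectors are the sign vectors with $\operatorname{sgn}(Hs)=s$, and there may be only one opposite pair of them. Our main tool, Theorem 3.1, supplies a replacement for every positive definite $H$.

The results are local. The scaling and the constants in the rules depend on the derivatives at the solution, and we make no claim of practical efficiency.

In §2 we solve the subproblem near a solution. In §3 we construct the cycles, in §4 we state the algorithm, and in §5 we prove its convergence. In §6 we show that the restrictions are needed.

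## §2 Some Results on the Linear Subproblem

We write $\|\cdot\|$ for the maximum norm and $\circ$ for the componentwise product. The functions $\operatorname{sgn}$ and $|\cdot|$ act componentwise. The letter $C$ denotes constants, and a threshold $\rho\in(0,1/2)$ is fixed.

Let $x^*$ be a Kuhn–Tucker point of (1.1). Let $c(x)$ be the vector of the constraint functions active at $x^*$, including those of $\Omega'$, with multipliers $u^*$. Put

$$\ell(x,u)=F(x)+u^Tc(x),\qquad T=\ker c'(x^*),\qquad r=\dim T.$$

We call $x^*$ a **regular solution** if:

1. $f$ and the $g_i$ have Lipschitz second derivatives near $x_1^*$;
2. the rows of $c'(x^*)$ are linearly independent;
3. active inequalities have positive multipliers, and $\omega_i>|u_i^*|$ for the active $G_i$;
4. $\nabla^2_{xx}\ell(x^*,u^*)$ is positive definite on $T$.

We assume that $x^*$ is regular and $r\ge1$. All points $x$ considered below lie in a small fixed neighborhood of $x^*$.

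The Hessian of $\ell$ involves only $x_1$, so a vector $d\in T$ with $d_1=0$ is zero. Hence there is a set $S$ of $r$ nonlinear variables for which $d\mapsto d_S$ is an isomorphism from $T$ to $\mathbb R^r$. The map $d\mapsto(c'(x)d,d_S)$ then has an inverse of norm at most some constant $\Lambda$.

Define the multiplier estimate $u(x)$ and the reduced gradient $\psi(x)$ by

$$\nabla F(x)^Td+u(x)^Tc'(x)d=\psi(x)^Td_S\qquad\text{for all }d.\tag{2.1}$$

Both have Lipschitz derivatives, and $u(x^*)=u^*$, $\psi(x^*)=0$. Put $e(x)=(x-x^*)_S$. Let $H$ be the symmetric positive definite matrix with

$$d_S^THd_S=d^T\nabla_{xx}^2\ell(x^*,u^*)d\qquad(d\in T).$$

Differentiating (2.1) gives $\psi'(x^*)d=Hd_S$ for $d\in T$. Thus the Jacobian $J$ of $(c,\psi)$ at $x^*$ is nonsingular, and

$$\|x-x^*\|\asymp\|c(x)\|+\|e(x)\|\asymp\|c(x)\|+\|\psi(x)\|,\tag{2.2}$$

$$\psi(x)=He(x)+O(\|c(x)\|+\|x-x^*\|^2).\tag{2.3}$$

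Here $\asymp$ means equality up to positive constant factors.

From now on $b\in\mathbb R^r_+$ denotes the bounds on the variables in $S$. Every other nonlinear variable receives the bound

$$\Lambda\max(\|b\|,\|c(x)\|).\tag{2.4}$$

**Proposition 2.1** There is $\mu>0$ such that the following holds for $x\in\Omega'$ near $x^*$ and small $b$. The solutions of (1.2) are exactly the vectors $d$ with

$$c(x)+c'(x)d=0,\qquad |d_S|\le b,\qquad \psi(x)^Td_S=-b^T|\psi(x)|.\tag{2.5}$$

They satisfy $\|c(x+d)\|\le C\|d\|^2$ and

$$\Delta R\ge\mu\|c(x)\|+b^T|\psi(x)|.\tag{2.6}$$

**Proof**

Let $d$ be feasible for (1.2), and put $v=c(x)+c'(x)d$ and $u=u(x)$. By (2.1),

$$F(x)+\nabla F(x)^Td=\ell(x,u)+\psi(x)^Td_S-u^Tv .$$

Combine each term $-u_iv_i$ with its penalty term.

- An equality contributes at least $(\omega_i-|u_i|)|v_i|$.
- A penalized inequality contributes at least $\min(u_i,\omega_i-u_i)|v_i|$.
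- An inequality of $\Omega'$ has $v_i\le0$ and contributes $u_i|v_i|$.

The inactive penalty terms are nonnegative, and they vanish for small $d$. Therefore

$$R(x,d)\ge\ell(x,u)+\psi(x)^Td_S+\mu\|v\|,$$

with equality when $v=0$ and $d$ is small.

A vector satisfying (2.5) has norm at most (2.4). It is therefore small and feasible, and it minimizes the right side. This identifies the solutions. Taking $d=0$ in the last inequality gives (2.6), and Taylor's formula gives the bound on $c(x+d)$. ∎

In particular, if $d$ is an extreme point of the solution set, then $|d_S|=b$. The entries of $\psi(x)$ are the reduced costs of the variables in $S$.

For a solution $d$ we define

$$\kappa=\ell(x+d,u(x))-\ell(x,u(x))-\psi(x)^Td_S,\qquad \tilde\sigma=1-\frac{\kappa}{\Delta R}.\tag{2.7}$$

If the active constraints are linear, then $\kappa=P(x+d)-R(x,d)$, and so $\tilde\sigma=\sigma$.

We call a pair $(y,y')$ of points in $\mathbb R^r$ an **admissible move** if $h=y'-y$ satisfies

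$$h_j(Hy)_j<0\ \text{ whenever }h_j\ne0,\qquad h^THh<-2(1-\rho)\,h^THy .\tag{2.8}$$

This says that $h$ is the SLP step for $\frac12y^THy$ with bounds $|h|$, and that its ratio exceeds $\rho$. To carry such moves over to (1.1), set

$$X(y,\tau,\eta)=\{x\in\Omega':\ \|e(x)-\tau y\|\le\eta\tau,\ \|c(x)\|\le\eta\tau\}.$$

**Proposition 2.2** Let $(y,y+h)$ be admissible. There is $\eta_0>0$ such that the following holds for all small $\tau>0$. Suppose that

$$x\in X(y,\tau,\eta_0),\qquad \|\,b-\tau|h|\,\|\le\eta_0\tau,\qquad b_j=0\ \text{ whenever }h_j=0 .$$

Then (2.4) equals $\Lambda\|b\|$, the solution $d$ of (1.2) is unique, and

$$d_S=b\circ\operatorname{sgn}h,\qquad\tilde\sigma>\rho,\qquad\|c(x+d)\|\le C\tau^2 .$$

**Proof**

For small $\eta_0$ we have $\|c(x)\|\le\|b\|$. By (2.2) and (2.3),

$$\psi(x)/\tau=Hy+O(\eta_0+\tau).$$

So $\psi_j(x)$ has the sign of $-h_j$ whenever $h_j\neq0$. Proposition 2.1 now gives uniqueness, the formula for $d_S$, and the bound on $c(x+d)$.

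The vector $d/\tau$ is within $O(\eta_0+\tau)$ of the vector of $T$ whose $S$-part is $h$. By Taylor's formula and (2.6),

$$\kappa/\tau^2=\tfrac12h^THh+O(\eta_0+\tau),\qquad \Delta R/\tau^2\ge-h^THy-O(\eta_0+\tau).$$

Hence (2.8) gives $\kappa<(1-\rho)\Delta R$ when $\eta_0$ and $\tau$ are small. ∎

## §3 Terminating Chains for a Quadratic Function

In this section $H$ is any symmetric positive definite $r\times r$ matrix. Given weights $w>0$ and a sign vector $s\in\{\pm1\}^r$, write $\hat s=w\circ s$.

A **chain** is a list $(s_0,a_0),\dots,(s_{N-1},a_{N-1})$ of sign vectors and positive numbers such that the points

$$y_k=\sum_{i=k}^{N-1}a_i\hat s_i,\qquad y_N=0,$$

satisfy

$$\operatorname{sgn}(Hy_k)=s_k,\qquad a_k\,\hat s_k^TH\hat s_k<2(1-\rho)\,\hat s_k^THy_k\qquad(0\le k<N).\tag{3.1}$$

Thus each move $(y_k,y_{k+1})$ is admissible, with bounds $a_kw$. Conditions (3.1) are strict, so a chain remains a chain under small changes of $H$ and $w$.

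We want a chain whose directions span $\mathbb R^r$. Small changes of its step lengths can then correct any small error in its starting point.

**Theorem 3.1** For every positive definite $H$ there are weights $w>0$ and a chain of length $N\le4r$ such that $s_1,\dots,s_{N-1}$ span $\mathbb R^r$.

**Proof**

Call a sign vector *removable* if it is the first sign vector of a chain of length at most four.

*Step 1: reduction.* It suffices to find $w$ for which the removable vectors span $\mathbb R^r$.

Indeed, if $s$ maximizes $\hat s^TH\hat s$, then comparison with the reversal of one sign gives

$$s_j(H\hat s)_j\ge H_{jj}w_j>0\qquad\text{for all }j.\tag{3.2}$$

Since $\rho<1/2$, the pair $(s,1)$ is a chain of length one. Extend $s$ to a basis of removable vectors.

Two chains can be joined: append the second to the first after multiplying its step lengths by a small positive number. Joining the chains of our basis gives a spanning chain of length at most $4r-3$. Finally, prepend one short step with the same sign vector as its first step.

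For $r=1$ this proves the theorem. Let $r\geq2$. Absorbing a diagonal scaling into $w$, we assume $H_{jj}=1$, so that $|H_{ij}|<1$ for $i\ne j$.

*Step 2: the variables with wide bounds.* Call distinct indices $i,j$ neighbors if $H_{ij}\ne0$. Let $I$ be a maximal set of indices in which each index has at most one neighbor, and let $V$ be its complement. Then $|I|\ge2$, and $H_{II}$ is block diagonal, with blocks that we call singles and pairs. Maximality gives:

(A) Every $j\in V$ has a neighbor in $I$. If $i\in I$ is a single, every $j\in V$ has a neighbor in $I\setminus\{i\}$.

Choose $t^0\in\{\pm1\}^I$ with $H_{ii'}t^0_it^0_{i'}>0$ on each pair $\{i,i'\}$. Form a path from $t^0$ to $-t^0$ by reversing one sign at a time, taking the two members of each pair consecutively. Consecutive vectors $t,t'$ of this path satisfy

$$t^TH_{II}t'\ge0.\tag{3.3}$$

To see this, sum over the blocks. If the reversed index belongs to a pair, that pair contributes zero and all other blocks contribute positively. If it is a single, it contributes $-1$. In that case there is at least one other block, and each other block contributes at least $1$.

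We shall take $w_I$ close to the vector of ones. For consecutive $t,t'$, differing at index $i$, define the corners and the edge

$$p=(w_I\circ t,\,0_V),\qquad p'=(w_I\circ t',\,0_V),\qquad y(\lambda)=(1-\lambda)p+\lambda p'.$$

We can choose $w_I$ so that the following hold on every edge.

(B) $\operatorname{sgn}(Hp)_I=t$ and $\operatorname{sgn}(Hp')_I=t'$. Thus $(Hy(\lambda))_i$ has a unique zero $\bar\lambda\in(0,1)$, and the other components indexed by $I$ do not vanish on the edge.

(C) No component of $Hp$ or $Hp'$ is zero. If $\bar\lambda=1/2$, no component of $Hy(1/2)$ indexed by $V$ is zero.

(D) We have

$$
\begin{aligned}
(1-\lambda)\,p^THp&<2(1-\rho)\,p^THy(\lambda)&&(0\le\lambda\le\bar\lambda),\\
\lambda\,p'^THp'&<2(1-\rho)\,p'^THy(\lambda)&&(\bar\lambda\le\lambda\le1).
\end{aligned}
$$

When $w_I$ is the vector of ones, (B) follows from $|H_{ii'}|<1$, and (D) follows from (3.3). Both persist nearby. Next, $\bar\lambda=1/2$ holds exactly when $i$ is a single. By (A), condition (C) therefore excludes only finitely many hyperplanes of values of $w_I$.

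The remaining weights will be $w_V=\delta v$. We choose $v>0$ in Step 3, and then a small $\delta>0$ in Step 4.

*Step 3: separating simultaneous sign changes.* Fix an index $j$. The function $y\mapsto(Hy)_j$ is nonzero at all corners and takes opposite values at the two ends of the path. Hence it vanishes at a point $y=y(\lambda)$, $0<\lambda<1$, of some edge. Exchanging $p$ and $p'$ if necessary, assume $\lambda\le\bar\lambda$.

Let $Z=\{l:(Hy)_l=0\}$. Then $j\in Z$ and $Z\cap I\subset\{i\}$. Put

$$m=\operatorname{sgn}(Hp),\qquad m'=\operatorname{sgn}(Hp').$$

Let $s^-$ and $s^+$ be the sign vectors of $Hy(\cdot)$ just before and just after $\lambda$. They agree outside $Z$. On $Z$ we have $s^-=m$ and $s^+=m'=-m$. Also $s^-_I=t$.

Define

$$
z=\begin{cases}
(1-\lambda)\hat s^++\lambda\hat m'&\text{if }\lambda<\bar\lambda\quad(\text{here }s_I^+=t),\\[2pt]
\lambda\hat s^++(1-\lambda)\hat m&\text{if }\lambda=\bar\lambda\quad(\text{here }s_I^+=t').
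\end{cases}\tag{3.4}
$$

In both cases $z=y+\delta(0_I,v\circ\xi)$, where $\xi$ does not depend on $v$ or $\delta$. Moreover,

$$\xi_l\neq0\qquad\text{for }l\in Z\cap V.\tag{3.5}$$

In the first case $\xi_l=m'_l$. In the second case $\xi_l=(2\lambda-1)m'_l$, and $Z\cap V$ is empty when $\lambda=1/2$, by (C).

For $l\in Z$, introduce the linear form and the number

$$\varphi_l(\zeta)=\frac{(H\zeta)_l}{(H(p'-p))_l},\qquad o_l=\varphi_l\big((0_I,v\circ\xi)\big).$$

For every $l\in Z$,

$$\varphi_l(p)=-\lambda,\qquad\varphi_l(p')=1-\lambda,\qquad\varphi_l(z)=\delta o_l.\tag{3.6}$$

We claim that for distinct $l,l'\in Z$, the linear function $o_l-o_{l'}$ of $v$ is not identically zero. Suppose it were. By (3.5), the form $\varphi_l-\varphi_{l'}$ would have coefficient zero at every index of $Z\cap V$. Its coefficient at $i$ is also zero, because it vanishes on $p'-p$. In particular its coefficients at $l$ and $l'$ would vanish. The principal submatrix of $H$ on $\{l,l'\}$ would then have proportional rows, contrary to positive definiteness.

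We can therefore choose $v>0$, simultaneously for all $j$, so that the numbers $o_l$ $(l\in Z)$ are distinct.

*Step 4: the short chains.* Consider a point of the form

$$\zeta=z+\delta(\beta p+\beta'p')+O(\delta^2),$$

with $\beta,\beta'$ independent of $\delta$. We say that it has *position* $\theta=(1-\lambda)\beta'-\lambda\beta$. By (3.6),

$$\varphi_l(\zeta)=\delta(o_l+\theta)+O(\delta^2)\qquad(l\in Z).$$

If $\theta$ differs from every $-o_l$ and $\delta$ is small, it follows that $\operatorname{sgn}(H\zeta)=s(\theta)$, where

$$
s(\theta)_l=\begin{cases}s^+_l\operatorname{sgn}(o_l+\theta),&l\in Z,\\ s_l^+,&l\notin Z.\end{cases}
$$

Let $\Theta=1+\max_l|o_l|$. Then $s(\Theta)=s^+$ and $s(-\Theta)=s^-$.

We build chains backwards. One of the two sign vectors in (3.4) has $I$-part $t'$. Increase its coefficient by $\delta\Theta/(1-\lambda)$. The resulting sum has position $\Theta$, so its gradient has signs $s^+$.

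For small $\delta$, its two terms form a chain, in the order written. The inequality in (3.1) for the first term follows from (D). The second term is a chain of length one, since $\operatorname{sgn}(H\hat m)=m$ and $\operatorname{sgn}(H\hat m')=m'$ for small $\delta$.

Prepending a step $(s,\delta a)$ changes the position of the starting point by $-\lambda a$ if $s_I=t$, and by $(1-\lambda)a$ if $s_I=t'$. Fix $\theta\in(-\Theta,\Theta)$, different from every $-o_l$.

- If $s(\theta)_I=t$, prepend $\big(s(\theta),\ \delta(\Theta-\theta)/\lambda\big)$. The position becomes $\theta$.
- If $s(\theta)_I=t'$, which requires $\lambda=\bar\lambda$, first prepend $(s^-,\ 2\delta\Theta/\lambda)$. The position becomes $-\Theta$. Then prepend $\big(s(\theta),\ \delta(\theta+\Theta)/(1-\lambda)\big)$. The position becomes $\theta$.

Each new starting point has the signs required by (3.1). In the inequality for each new step, the left side is $O(\delta)$, while the right side has a positive limit by (D). Hence $s(\theta)$ is removable for small $\delta$.

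Apply this to two values of $\theta$, just below and just above $-o_j$. The two removable vectors differ only in component $j$. Thus the $j$-th unit vector lies in their span. We use only $2r$ chains in all, so one small $\delta$ serves for every $j$. By Step 1 the proof is complete. ∎

To reach the start of such a chain we use individual bounds. The next result perturbs the classical interpretation of Gaussian elimination as a conjugate direction method [16].

**Proposition 3.2** There are $r$ hyperplanes through the origin with the following property. If $y$ lies on none of them and $\mathcal C$ is a nonempty open cone, then $r$ admissible moves lead from $y$ into $\mathcal C$.

**Proof**

Let $L_k$ be the affine space of vectors that agree with $y$ in components $k+1,\dots,r$. Let $z_k$ minimize $z^THz$ on $L_k$. Then $z_0=y$, $z_r=0$, and $(Hz_k)_j=0$ for $j\le k$.

For $k<r$, the number $(Hz_k)_{k+1}$ is linear in $y$. The coefficient of the $(k+1)$-st component of $y$ is a diagonal entry of a Schur complement, so it is positive. The kernels of these $r$ linear forms are our hyperplanes.

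Suppose $y$ avoids them. Then $h=z_{k+1}-z_k$ is nonzero, and $h^THz_{k+1}=0$. Hence

$$0<h^THh=-h^THz_k=-h_{k+1}(Hz_k)_{k+1}.$$

The last inequality of (2.8) and the sign condition for component $k+1$ therefore hold. They persist under small changes of both endpoints.

We now choose $z_k'\in L_k$ near $z_k$, in decreasing order of $k$. For $k\ge1$ we require that $z'_k$ differ from $z_{k-1}$ in each of its first $k$ components. Begin with such a point $z'_r\in\mathcal C$ near zero.

Given $z'_{k+1}$, we also require

$$(Hz'_k)_j\,(z'_{k+1}-z_k)_j<0\qquad(j\le k).$$

The leading $k\times k$ block of $H$ is nonsingular, so these inequalities define a nonempty relatively open cone in $L_k$ with apex $z_k$. Both requirements can thus be met arbitrarily near $z_k$. Take $z'_k$ so near that $z'_{k+1}-z'_k$ has the same signs as $z'_{k+1}-z_k$.

Then every move $(z'_k,z'_{k+1})$ is admissible, and $z'_0=y$. ∎

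## §4 The Step Bound Algorithm

The rules cannot use $x^*$, so they work with estimates of $e(x)$. Let $\bar J$ be a fixed nonsingular approximation of $J$, and put

$$\bar e(x)=\Big(\bar J^{-1}\big(c(x),\psi(x)\big)\Big)_S .$$

For any $\varepsilon>0$, if $\bar J$ is close enough to $J$ and $x$ is close enough to $x^*$, then

$$\|\bar e(x)-e(x)\|\le\varepsilon\,\|(c(x),\psi(x))\|.\tag{4.1}$$

Replacing $\bar J$ by the Jacobian of $(c,\psi)$ at $x$ gives the Newton estimate $e^{\rm Nw}(x)$. By Taylor's formula,

$$\|e^{\rm Nw}(x)-e(x)\|\le C\|x-x^*\|^2.\tag{4.2}$$

We first describe the opening steps. Some of their individual bounds may be zero.

**Proposition 4.1** Let $y^*\neq0$ and $\eta>0$ be given, and let $\bar J$ be sufficiently close to $J$. There is a rule for $r+1$ steps with individual bounds which has the following property.

From every $x\in\Omega'\setminus\{x^*\}$ close enough to $x^*$, the steps lead into $X(y^*,\tau,\eta)$, where $\tau\asymp\|x-x^*\|$ is computed by the rule. All steps have $\tilde\sigma>\rho$. The first step may be any extreme solution of its subproblem, and the others are unique.

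**Proof**

Put $\tau'=\|(c(x),\psi(x))\|$. In the first step take $b=\tau'\beta$, with $\beta\in[\nu,2\nu]^r$. When $\nu\tau'\le\mu/2$, Proposition 2.1 gives

$$\Delta R\ge\tfrac12\mu\|c(x)\|+\nu\tau'^2,\qquad|\kappa|\le C(\|c(x)\|^2+\nu^2\tau'^2).$$

Thus $|1-\tilde\sigma|\le C(\|c(x)\|+\nu)$. Fix $\nu>0$ so small that $\tilde\sigma>\rho$ near $x^*$.

There is $\nu'>0$, independent of $x$ and $\bar J$, for which we can choose $\beta$ so that all the points

$$\bar e(x)/\tau'+\beta\circ s,\qquad s\in\{\pm1\}^r,$$

have distance at least $\nu'$ from the hyperplanes of Proposition 3.2. Indeed, the excluded $\beta$ lie in $r2^r$ slabs of width $O(\nu')$, and for small $\nu'$ these cannot cover $[\nu,2\nu]^r$.

An extreme solution has $|d_S|=b$. Hence the computable point $\bar y=(\bar e(x)+d_S)/\tau'$ lies in a fixed compact set $Y$ disjoint from the hyperplanes. Also

$$\|e(x+d)/\tau'-\bar y\|\le\varepsilon,\qquad\|c(x+d)\|\le C\tau'^2.$$

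Apply Proposition 3.2 to each $y\in Y$ and the cone

$$\mathcal C=\{z:\ \|z-\theta y^*\|<\eta\theta/2\ \text{ for some }\theta>0\}.$$

We obtain $r$ admissible moves, with displacements $h_1,\dots,h_r$, and a number $\theta_y>0$ belonging to their endpoint. Choose $\eta_y\le\eta\theta_y/2$ which serves as $\eta_0$ in Proposition 2.2 for all these moves.

Cover $Y$ by finitely many balls with centers $y$ and radii $\eta_y/2$. Take $\varepsilon$ smaller than all these radii. The rule selects a ball containing $\bar y$ and uses the bounds $\tau'|h_1|,\dots,\tau'|h_r|$ belonging to its center.

By Proposition 2.2, the successive steps have $S$-parts $\tau'h_k$. The deviation of $e/\tau'$ from the planned points is unchanged by these steps, so it remains at most $\eta_y$. The constraint values remain $O(\tau'^2)$. For small $\tau'$, the final point is therefore in $X(y^*,\tau,\eta)$ with $\tau=\theta_y\tau'$. ∎

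Now fix weights $w$ and a chain $(s_k,a_k)$ from Theorem 3.1, with points $y_k$. By the spanning property, there is a matrix $Q$ such that

$$\sum_{k=1}^{N-1}(Qz)_k\,\hat s_k=z\qquad(z\in\mathbb R^r).\tag{4.3}$$

Fix also a set $D\subset\{1,\dots,N-1\}$ of $r$ indices whose sign vectors form a basis. The algorithm has a small parameter $\eta$ and a large parameter $K$. "Take a step" means solve (1.2) and replace $x$ by $x+d$.

**Single Bound SLP Algorithm**

1° Take the opening steps of Proposition 4.1 with $y^*=y_0$, obtaining $x$ and $\tau$.

2° Take a step with $b=\alpha_0w$, where $\alpha_0=\tau a_0$.

3° At the new point, compute an estimate $\tilde e$ and a new scale $\tau^+$ by one of the two rules below.

4° For $k=1,\dots,N-1$, take a step with $b=\alpha_kw$, where

$$\alpha_k=\tau a_k+\big(Q(\tilde e-\tau y_1-\tau^+y_0)\big)_k .$$

5° Set $\tau^-\leftarrow\tau$ and $\tau\leftarrow\tau^+$, and go to 2°.

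*Newton rule.* Take $\tilde e=e^{\rm Nw}(x)$ and $\tau^+=K\tau^2$.

*Secant rule.* In the first cycle take $\tilde e=\bar e(x)$ and $\tau^+=\eta\tau$. Afterwards let $x^0,\dots,x^N$ be the points of the preceding cycle, and define the $r\times r$ matrix $B$ by

$$B(x^{k+1}-x^k)_S=\psi(x^{k+1})-\psi(x^k)\qquad(k\in D).$$

Take $\tilde e=B^{-1}\psi(x)$ and $\tau^+=K\tau^-\tau$.

The secant rule evaluates nothing beyond the function values and first derivatives which SLP already needs.

A cycle aims at $\tau^+y_0$, slightly away from the solution. If it aimed at the solution itself, the remaining error would have an uncontrolled direction. The offset dominates this error, so that the next cycle repeats the same sign vectors.

## §5 Convergence

**Lemma 5.1** There are $\eta\in(0,1)$ and $C_0$ such that the following holds for small $\tau$. Suppose that a cycle starts at $x^0\in X(y_0,\tau,\eta)$, and that

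$$\tau^+\le\eta\tau,\qquad\|\tilde e-e(x^1)\|\le\eta\tau^+,\qquad C_0\tau^2\le\eta\tau^+.\tag{5.1}$$

Then the bounds $\alpha_k$ are positive, each subproblem has a unique solution, and each step has $\tilde\sigma>\rho$. Moreover,

$$(x^{k+1}-x^k)_S=-\alpha_k\hat s_k,\qquad\alpha_k\asymp\tau,\qquad\|x^k-x^*\|\asymp\tau\qquad(0\le k<N),\tag{5.2}$$

$$\|c(x^k)\|\le C_0\tau^2\qquad(1\le k\le N),\tag{5.3}$$

and $x^N\in X(y_0,\tau^+,\eta)$.

**Proof**

Take $\eta_0$ and $C_0$ valid in Proposition 2.2 for all $N$ moves of the chain. For $\eta\le\eta_0$, the first step has $S$-part $-\tau a_0\hat s_0$. This does not depend on (5.1). Hence

$$e(x^1)-\tau y_1=e(x^0)-\tau y_0.$$

By (5.1),

$$\|\tilde e-\tau y_1-\tau^+y_0\|\le C\eta\tau,\qquad|\alpha_k-\tau a_k|\le C\eta\tau,$$

with $C$ independent of $\eta$.

If the first $k$ steps have the asserted directions, then $\|e(x^k)-\tau y_k\|\le C\eta\tau$ and (5.3) holds at $x^k$. For small $\eta$ and $\tau$, Proposition 2.2 therefore applies to the next step. Induction proves the assertions about the steps. Since $y_k\neq0$ for $k<N$, the last part of (5.2) follows from (2.2).

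Finally, (4.3) gives $\sum_{k=1}^{N-1}\alpha_k\hat s_k=\tilde e-\tau^+y_0$. Thus

$$e(x^N)=\tau^+y_0+\big(e(x^1)-\tilde e\big).$$

Together with (5.1) and (5.3), this shows that $x^N\in X(y_0,\tau^+,\eta)$. ∎

**Theorem 5.2** Let $x^*$ be a regular solution of (1.1) with $r\ge1$, and let $0<\rho<1/2$. Choose $\eta$ as in Lemma 5.1, then $K$ sufficiently large, and $\bar J$ sufficiently close to $J$. Start the algorithm at any point of $\Omega'\setminus\{x^*\}$ close enough to $x^*$, and take an extreme solution of the first subproblem. Then the iterates $x^{(k)}$ converge to $x^*$, and the following hold with $N\le4r$.

(a) Every later subproblem has a unique solution. Every step has $\tilde\sigma>\rho$, and hence $\sigma>\rho$ if the active constraints are linear.

(b) After the $r+1$ opening steps, the bounds on the nonlinear variables have the form $\|W^{-1}d_1\|\le\alpha$, with one fixed positive diagonal matrix $W$.

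(c) With the Newton rule, for all large $k$,

$$\|x^{(k+N)}-x^*\|\le C\|x^{(k)}-x^*\|^2 .$$

(d) With the secant rule, for all large $k$,

$$\|x^{(k+N)}-x^*\|\le C\|x^{(k)}-x^*\|\,\|x^{(k-N)}-x^*\| .$$

**Proof**

By Proposition 4.1, the first cycle starts in $X(y_0,\tau,\eta)$, with $\tau$ as small as we please. In particular we may assume $K\tau\le\eta$. We verify (5.1) by induction over the cycles. Its first inequality holds under both rules, since the scales decrease. In every cycle the first step gives $\|x^1-x^*\|=O(\tau)$ and $\|c(x^1)\|=O(\tau^2)$.

With the Newton rule, (4.2) gives $\|\tilde e-e(x^1)\|\le C\tau^2$, where $C$ is independent of $K$. The other two inequalities of (5.1) hold once $K\ge\max(C,C_0)/\eta$.

With the secant rule, the first cycle requires

$$\|\bar e(x^1)-e(x^1)\|\le\eta^2\tau,\qquad C_0\tau\le\eta^2 .$$

These follow from (4.1) when $\varepsilon$ and $\tau$ are small.

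Consider a later cycle. By (2.3) and Lemma 5.1, the points $x^1,\dots,x^N$ of the preceding cycle satisfy

$$\psi(x^k)=He(x^k)+O\big((\tau^-)^2\big).$$

The steps indexed by $D$ have fixed independent directions and lengths comparable to $\tau^-$. Hence $\|B-H\|\le C\tau^-$, and $B^{-1}$ exists and is bounded. Applying (2.3) at the point $x^1$ of the present cycle gives

$$\|B^{-1}\psi(x^1)-e(x^1)\|\le C\tau^-\tau .$$

Again $C$ is independent of $K$, so (5.1) holds for large $K$.

Thus Lemma 5.1 applies to every cycle. With Proposition 4.1 this proves (a). By Proposition 2.2, the bounds are $\alpha w$ on $S$ and $\alpha\Lambda\|w\|$ on the other nonlinear variables, which proves (b).

The scales tend to zero, and by (5.2) all errors within a cycle are comparable to its scale. The recurrences $\tau^+=K\tau^2$ and $\tau^+=K\tau^-\tau$ now give (c) and (d). ∎

In particular, suppose that a regular solution is a limit point of a run of Zhang's algorithm. Then the run can be continued, from any iterate close enough to that solution, by linear programming steps which converge superlinearly.

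If the bounds may be changed individually at all times, a cycle needs only one step.

**Theorem 5.3** Let $x^*$ be a regular solution with $r\ge1$, and let $0<\rho<1/2$. There is a rule for individual bounds, using the Newton estimate, under which SLP converges Q-quadratically from every point of $\Omega'\setminus\{x^*\}$ close enough to $x^*$. Here the first subproblem is to return an extreme solution. Every step has $\tilde\sigma>\rho$.

**Proof**

Let $y^*$ maximize $s^THs$ over all sign vectors. By (3.2) with unit weights, the move $(y^*,0)$ is admissible. Use Proposition 4.1 to enter $X(y^*,\tau,\eta)$. From then on take

$$\tau^+=K\tau^2,\qquad b=|e^{\rm Nw}(x)-\tau^+y^*| .$$

For small $\eta$ and $\tau$, the vector inside the absolute value has the signs of $y^*$, and Proposition 2.2 applies. It gives $\tilde\sigma>\rho$ and

$$e(x+d)=\tau^+y^*+e(x)-e^{\rm Nw}(x),\qquad\|c(x+d)\|\le C\tau^2 .$$

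For large $K$, (4.2) yields $x+d\in X(y^*,\tau^+,\eta)$, so the argument repeats. Since $\|x-x^*\|\asymp\tau$ on $X(y^*,\tau,\eta)$, the convergence is Q-quadratic. ∎

## §6 Necessity of the Restrictions

Without scaling, there may be no fast descent rule for the single bound, even if the rule knows the solution.

**Proposition 6.1** Let $L\ge1$, and consider the unconstrained problem

$$F(z)=\tfrac12\big[L(z_1-2z_2)^2+z_2^2\big],\qquad z\in\mathbb R^2 .$$

Apply SLP with equal bounds on the two variables, chosen in any way. Take extreme solutions of the subproblems, and accept only steps which decrease $F$. Then

$$|z_1^{(k)}+z_2^{(k)}|\ge\Big(1-\frac4{3(L+1)}\Big)^k\,|z_1^{(0)}+z_2^{(0)}| .$$

**Proof**

The steps $\pm\alpha(1,-1)$ leave $z_1+z_2$ unchanged. By symmetry, it remains to consider $-\alpha(1,1)$. This step is optimal only when both components of the gradient $g$ are nonnegative. Now

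$$z_2=2g_1+g_2,\qquad z_1+z_2=g_1/L+3z_2\ge3(g_1+g_2).$$

The step decreases $F$ only if $\alpha<2(g_1+g_2)/(L+1)$. It therefore reduces $z_1+z_2$ by

$$2\alpha<\frac{4(z_1+z_2)}{3(L+1)}.\qquad∎$$

Unless $z_1+z_2$ is exactly zero, the convergence is thus at best linear. By Theorem 5.2, scaling the same problem removes this obstruction.

The value $1/2$ for the threshold cannot be increased either.

**Proposition 6.2** For $F(z)=\frac12z^THz$ with $H$ positive definite, every step with $\Delta R>0$ and $\sigma\ge\rho'>1/2$ satisfies

$$F(z+d)\ge(2\rho'-1)^2F(z).$$

**Proof**

Write $\|z\|_H^2=z^THz$. The condition $\sigma\ge\rho'$ gives

$$\|d\|_H^2\le-2(1-\rho')\,d^THz\le2(1-\rho')\|d\|_H\|z\|_H .$$

Hence $\|z+d\|_H\ge(2\rho'-1)\|z\|_H$. ∎

Finally, the length in Theorem 3.1 is optimal within a factor of four, since a spanning chain needs at least $r$ steps. We have not settled whether the scaling can always be dropped when steps that increase the objective are allowed.
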